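# Which Objectives Guarantee Time Diversification in Financial Stochastic Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-stage mean-shortfall model with independent returns, the investor's effective risk aversion rises towards the horizon, whatever the return distributions. We determine how far this property extends among concave, strictly increasing objectives for terminal surplus, assuming neither smoothness nor complete markets. First, we list all objectives whose value function, whenever finite, is never more risk averse than the objective itself. The guarantee covers any number of assets and serially dependent integrable returns. Every objective outside the list fails for a return with at most three outcomes. Second, for independent arbitrage-free returns, we show that risk aversion is monotone from each stage to the next in every program with finite value exactly for the mean-shortfall, exponential and power (including logarithmic) objectives. For the last two it is constant. The mean-shortfall objective is therefore the only one whose risk aversion can rise over time and can never fall.

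**Keywords:** downside-risk, stochastic programming, time diversification, incomplete markets, risk tolerance, asset/liability management.

## 1 Introduction

A financial planning model needs an objective and a description of future returns, and the second is usually much less reliable than the first. Conclusions that hold for every return distribution are therefore of particular value. One such conclusion is time diversification: an investor with more decision moments ahead should be more willing to bear risk now.

Siegmann and Lucas (2000, 2005) establish it for the trade-off between expected wealth and expected shortfall. They assume one risky asset with independent, continuously distributed returns. Theorem 3.1 of the 2000 paper and its corollaries reduce the multi-stage program to one-period programs whose risk aversion parameter rises towards the horizon. Piecewise linear decision rules have since been derived for related multi-asset models, see Shi et al. (2015) and Strub et al. (2019). These results rest on homogeneity around a single benchmark. They do not cover a penalty with several kinks, as in Cariño et al. (1994), or the quadratic penalty, for which Siegmann and Lucas (2005) study time diversification numerically.

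A second literature considers smooth utility functions. Mossin (1968) identifies those that lead to myopic decisions. For complete markets and a zero interest rate, Gollier and Zeckhauser (2002) prove that a longer horizon always encourages risk taking if and only if absolute risk tolerance is convex. Related continuous-time results are in Xia (2011) and Källblad and Zariphopoulou (2017). That incomplete markets are less well behaved is not a new observation, see the discussion of dynamic portfolio choice in Gollier (2001). We know of no explicit classification of objectives for that case, however, and of none that admits kinks.

Our main contribution is such a classification. It extends the horizon effect of Siegmann and Lucas to the largest possible class of objectives, and it supplies the converse of their stage-by-stage result.

For the one-period model we find that four types of objective, and no others, make the value function at most as risk averse as the objective for every return. Two of the types are infinite-dimensional families. When losses are unrestricted, risk tolerance may be the square of any norm on the plane, evaluated along a line. When surplus must stay nonnegative, squared surplus times absolute risk aversion may be any nonnegative concave function.

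For the multi-stage model, the same four types retain this guarantee with many assets and dependent returns. Requiring monotone risk aversion between all successive stages, for independent returns, leaves only the mean-shortfall objective and the classical myopic ones.

Several of our tools have antecedents. We compare risk aversion as in Pratt (1964). Kramkov and Sîrbu (2006) describe the curvature of a value function by a quadratic minimization. The passage from mean-zero lotteries to a tangent line is the diffidence argument of Gollier and Kimball, see Gollier (2001). Beiglböck et al. (2012) use events of small probability to overturn other comparative statics.

Section 2 treats the one-period model and Section 3 the multi-stage model. Section 4 concludes. All proofs are in the Appendix.

## 2 The one-period model

### 2.1 Model setup

There is a risk-free asset with gross return $r_f>0$, and there are $d$ risky assets with integrable gross returns $u$. The investor has wealth $W_0$, invests the amounts $X_0$ in the risky assets, and faces a benchmark $W_1^B$. We express all amounts in money of the final date:

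$$s=r_fW_0-W_1^B,\qquad x=r_fX_0,\qquad R=u/r_f-\mathbf 1 .$$

Terminal surplus is then $s+x\cdot R$. The excess return $R$ is *arbitrage-free* if $x\cdot R\ge0$ a.s. implies $x\cdot R=0$ a.s.

An *objective* is a concave, upper semicontinuous function $U:\mathbb R\to[-\infty,\infty)$ that is not identically $-\infty$ and is strictly increasing where it is finite. Let $D$ be the interior of its domain. After shifting the benchmark, either $D=\mathbb R$ or $D=(0,\infty)$. Where it exists, absolute risk aversion is $A=A_U=-U''/U'$, and risk tolerance is $1/A$. With $s^\pm=\max(\pm s,0)$, the mean-shortfall objective is

$$U_\lambda(s)=s-\lambda s^-,\qquad \lambda\ge0. \tag{1}$$

The value function of the one-period program is

$$M_RU(s)=\sup_{x\in\mathbb R^d}\mathbb E\,U(s+x\cdot R). \tag{2}$$

We call a value function *finite* if it is finite on $D$.

We write $V\preceq U$, and call $V$ *at most as risk averse as* $U$, if $V=g\circ U$ on $D$ for a nondecreasing convex function $g$. For twice differentiable objectives this means $A_V\le A_U$. Within the family (1) it means that the parameter $\lambda$ is no larger.

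### 2.2 Classification in the one-period model

Consider four types of objective. In types II–IV, $U$ is twice continuously differentiable on $D$.

- **Type I.** $D=\mathbb R$, and $U=U_\lambda$ up to a shift of the benchmark and a positive affine transformation.
- **Type II.** $D=\mathbb R$, and $A$ is a positive constant.
- **Type III.** $D=\mathbb R$, and $A(s)=N(1,s)^{-2}$ for some norm $N$ on $\mathbb R^2$.
- **Type IV.** $D=(0,\infty)$, and $s^2A(s)$ is concave.

We begin with an investor who chooses only the scale of a given payoff.

**Lemma 2.1** *Let $U$ be of one of the types I–IV, and let $Y$ be an integrable random variable. If*

$$v_Y(s)=\sup_{x\ge0}\mathbb E\,U(s+xY)$$

*is finite, then $v_Y\preceq U$.*

**Proof:** See appendix.

The main result of this section is that the list cannot be enlarged.

**Theorem 2.1** *For an objective $U$, the following are equivalent.*

*(a) $M_RU\preceq U$ for every $d$ and every integrable $R$ for which $M_RU$ is finite.*

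*(b) The same holds for $d=1$ and all arbitrage-free $R$ with at most three values.*

*(c) $U$ is of one of the types I–IV.*

**Proof:** See appendix.

The mechanism is easiest to see for smooth $U$. Suppose initial surplus rises by a small amount $t$, and the investor scales her position by $1+ty$. An outcome $w$ then moves by $t(1+y(w-s))$. The cost of this movement is small enough for every return distribution exactly when, for each $s\in D$, there are numbers $y$ and $m$ with

$$A(w)\bigl(1+y(w-s)\bigr)^2\le A(s)+m(w-s)\qquad\text{for all }w\in D. \tag{3}$$

On the whole line, nonnegativity of the left-hand side forces $m=0$, which leads to the norm. On the half-line, the floor at zero also requires $y=1/s$, which leads to concavity of $s^2A(s)$.

Smoothness is a conclusion of the theorem. The only objective with a kink in $D$ that satisfies (b) is the mean-shortfall objective.

### 2.3 Choosing the objective

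Theorem 2.1 can be applied by inspection. With $D=\mathbb R$, it rules out piecewise linear penalties with two or more kinks, and also the objective $s-\lambda(s^-)^2$ for $\lambda>0$.

It also shows how the kink in (1) can be smoothed. Replacing $s^-$ by $\sigma\log(1+e^{-s/\sigma})$ destroys the guarantee. Risk aversion then decays exponentially, whereas in type III $s^2A(s)$ has a positive limit. By contrast, for $\lambda,\sigma>0$,

$$U'(s)=(1+\lambda)^{\frac12-\frac1\pi\arctan(s/\sigma)} \tag{4}$$

has $A(s)$ proportional to $(\sigma^2+s^2)^{-1}$. This objective is of type III, and with $U(0)=0$ it tends to $U_\lambda$ as $\sigma\downarrow0$.

On the half-line, consider expected surplus plus a power or logarithmic term, so that $U'(s)=1+s^{-\delta}$ with $\delta>0$. Then

$$\frac1{A(s)}=\frac{s+s^{1+\delta}}{\delta},\qquad s^2A(s)=\frac{\delta s}{1+s^\delta}.$$

The first function is convex for every $\delta$. The second is concave if and only if $\delta\le1$. A two-point return gives a complete market, so by the criterion of Gollier and Zeckhauser (2002) all these objectives pass every two-point test. Hence the number three in (b) cannot be lowered.

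## 3 The multi-stage model

With $n$ stages, put $S_i=r_f^{n-i}W_i-W_n^B$ and $x_i=r_f^{n-i}X_i$. The investor maximizes $\mathbb E\,U(S_n)$ subject to

$$S_{i+1}=S_i+x_i\cdot R_{i+1},\qquad i=0,\dots,n-1. \tag{5}$$

We first compare an arbitrary stage with the final date. Let $K$ be the set of gains attainable in the remaining periods. We need only that $K$ is a *cone*: a nonempty set of integrable random variables that is closed under multiplication by nonnegative constants.

For example, $K$ may consist of the gains from all bounded non-anticipating strategies, under the conditional law of future returns. Returns may depend on each other in any way. Prohibiting short sales also leaves a cone.

**Theorem 3.1** *An objective $U$ is of one of the types I–IV if and only if*

$$U_K(s):=\sup_{Y\in K}\mathbb E\,U(s+Y)$$

*satisfies $U_K\preceq U$ for every cone $K$ for which $U_K$ is finite.*

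**Proof:** See appendix.

To translate this into decisions, let the current period offer one risky asset whose excess return $R$ is independent of the later market $K$. A myopic investor maximizes $\mathbb E\,U(s+xR)$. A long-horizon investor maximizes $\mathbb E\,U_K(s+xR)$.

**Corollary 3.1** *(i) Let $U$ be of one of the types I–IV, let $U_K$ be finite, and let $s\in D$. Suppose $x\ge0$ is a myopic optimum with $s+xR\in D$ a.s., and $x'\ge0$ is a long-horizon optimum with finite value. Then $\max(x,x')$ is a long-horizon optimum. In particular, $x'\ge x$ if the long-horizon optimum is unique.*

*(ii) For every other objective there is a two-period program with independent returns, at most six scenarios and an optimal first decision, in which some myopic optimum strictly exceeds every long-horizon optimum.*

**Proof:** See appendix.

Siegmann and Lucas obtain more than a comparison with the final date, since their risk aversion parameter is monotone from each stage to the next. To study this property, let $R_1,\dots,R_n$ be independent and define

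$$V_n=U,\qquad V_i=M_{R_{i+1}}V_{i+1}. \tag{6}$$

We call $U$ a *power objective* if $D=(0,\infty)$ and $sA(s)$ is constant. This includes the logarithm, and the linear function restricted to $[0,\infty)$.

**Theorem 3.2** *For an objective $U$, the following are equivalent.*

*(a) For all $n$ and $d$, and all independent, integrable, arbitrage-free returns for which $V_0$ is finite,*

$$V_0\preceq V_1\preceq\dots\preceq V_n .$$

*(b) The same holds for $n\le2$, $d=1$ and returns with finitely many values.*

*(c) $U$ is a mean-shortfall objective (type I), an exponential objective (type II), or a power objective.*

*If $D=\mathbb R$, the equivalence remains true when the returns in (b) are also required to be identically distributed.*

**Proof:** See appendix.

The three cases in (c) behave differently over time.

**Corollary 3.2** *Let the returns be as in Theorem 3.2(a). For exponential and power objectives, every $V_i$ is a positive affine transformation of $U$. For $U=U_\lambda$, every $V_i$ is a positive multiple of $U_{\lambda_i}$, where $\lambda_n=\lambda$ and*

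$$1+\lambda_i=-\frac{M_{R_{i+1}}U_{\lambda_{i+1}}(-1)}{M_{R_{i+1}}U_{\lambda_{i+1}}(1)}. \tag{7}$$

*Moreover, $\lambda_i\le\lambda_{i+1}$, with strict inequality exactly when $\mathbb ER_{i+1}\ne0$. If $\xi_i^\pm$ solve the one-period programs at $s=\pm1$ in (7), then $x_i=S_i^+\xi_i^++S_i^-\xi_i^-$ is optimal at stage $i$.*

**Proof:** See appendix.

Recursion (7) is the decomposition of Siegmann and Lucas in value function form, and we do not claim it as new. What Theorem 3.2 adds is that no other objective shares its monotonicity, apart from those with no horizon effect at all. Even the objectives (4), which approximate $U_\lambda$ and satisfy Theorem 3.1, violate stage-by-stage monotonicity for some pair of independent, identically distributed returns.

## 4 Conclusions and discussion

Distribution-free time diversification has two natural meanings, and we have characterized both for concave, strictly increasing objectives. Risk aversion never exceeds its terminal level exactly for the types I–IV. It is monotone across all stages, for independent returns, exactly for the mean-shortfall, exponential and power objectives. This gives a reason for using the linear shortfall penalty that goes beyond its tractability.

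Our counterexamples are finite scenario trees. They show that a guarantee is lost, and do not imply that time diversification fails for any particular empirical distribution.

Two questions about identically distributed returns are left open. We do not know whether such returns suffice in Theorem 3.2(b) when $D=(0,\infty)$. Nor have we characterized the objectives for which the optimal holdings, as opposed to risk aversion, are monotone across stages for all such returns.

## Appendix: Proofs

**Proof of Lemma 2.1:**

The function $v=v_Y$ is concave and nondecreasing, and $v\ge U$. We must show that the continuous function $g=v\circ U^{-1}$ is convex on $U(D)$.

If $U=U_\lambda$, then $v$ is positively homogeneous. Thus $v(s)=as^+-bs^-$ with $a\ge1$ and $b\le1+\lambda$, and $g$ is convex. If $U(s)=-e^{-As}$, then $v$ is a nonnegative multiple of $U$. In type IV with $A\equiv0$, homogeneity makes $v$ affine on $D$. This leaves type III, and type IV with $A\not\equiv0$.

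*Step 1: inequality (3) holds.* Fix $s\in D$. In type III, choose a linear functional $\Lambda$ on $\mathbb R^2$ with $|\Lambda|\le N$ and $\Lambda(1,s)=N(1,s)$. Then $\Lambda(1,w)/N(1,s)=1+y(w-s)$ for some $y$, and (3) holds with $m=0$. In type IV, take $y=1/s$ and use a supporting line of $w^2A(w)$ at $s$. In both cases write $\ell(w)=1+y(w-s)$.

*Step 2: reduction to an attained supremum.* A finite pointwise supremum of convex functions is convex. We may therefore replace $Y$ by the members of any family whose value functions have supremum $v_Y$.

In type III, $A$ is integrable over $\mathbb R$, so $0<a\le U'\le b<\infty$ for some $a,b$. Hence $v_Y=\sup_{\varepsilon>0}v_{Y-\varepsilon}$. Moreover,

$$\mathbb E\,U(s+x(Y-\varepsilon))\le v_Y(s)-a\varepsilon x,$$

so the supremum defining $v_{Y-\varepsilon}(s)$ is attained.

In type IV, $h(w)=w^2A(w)$ is concave, nonnegative and not identically zero. Thus $h>0$ on $D$ and $h(w)\ge h(1)w$ on $(0,1]$, which gives $U'(0+)=\infty$. If $Y$ is unbounded below, then $v_Y=U$. Otherwise take finitely valued $Y_k\uparrow Y$ with $Y_k\ge\operatorname{ess\,inf}Y$. If $\mathbb E\,U(s+xY)>-\infty$ and $0<\theta<1$, then $s+\theta xY_k\ge(1-\theta)s$. Monotone convergence and concavity give

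$$\lim_k\mathbb E\,U(s+\theta xY_k)\ge\theta\,\mathbb E\,U(s+xY)+(1-\theta)U(s).$$

Hence $v_Y=\sup_kv_{Y_k}$, and we may assume that $Y$ is finitely valued. If $Y\ge0$, letting $x\to\infty$ shows that $v_Y$ equals $\Pr(Y=0)U$ plus a constant, and we are done. If $Y$ takes a negative value, the feasible $x$ form a bounded interval. As $U'(0+)=\infty$, the supremum is attained with all outcomes in $D$.

*Step 3: convexity.* Let $x$ be optimal at $s$, and put $Z=xY$ and $S=s+Z$. Then $\mathbb E[U'(S)Z]=0$, by the first order condition if $x>0$ and trivially if $x=0$. For small $|t|$,

$$F(t):=\mathbb E\,U\bigl(S+t\ell(S)\bigr)=\mathbb E\,U\bigl(s+t+(1+ty)Z\bigr)\le v(s+t),$$

with equality at $t=0$.

We may differentiate twice under the expectation. In type IV it is a finite sum. In type III, $U'$ is bounded and $\ell(S+t\ell(S))=(1+ty)\ell(S)$, so (3) bounds the second derivative of the integrand in absolute value by $bA(s)/(1+ty)^2$. With $p=\mathbb E\,U'(S)$ we obtain $F'(0)=p$ and, by (3),

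$$F''(0)=-\mathbb E\bigl[U'(S)A(S)\ell(S)^2\bigr]\ge-\mathbb E\bigl[U'(S)(A(s)+mZ)\bigr]=-pA(s).$$

Thus $\tau\mapsto F(U^{-1}(\tau)-s)$ touches $g$ from below at $\tau=U(s)$. Its second derivative there is $(F''(0)+pA(s))/U'(s)^2\ge0$.

Since $s$ was arbitrary, for $\varepsilon>0$ the function $g(\tau)+\varepsilon\tau^2$ minus an affine function never has an interior local maximum. Hence $g(\tau)+\varepsilon\tau^2$ is convex. Let $\varepsilon\downarrow0$. ∎

**Proof of Theorem 2.1:**

Since $M_RU=\sup_xv_{x\cdot R}$, Lemma 2.1 shows that (c) implies (a). Clearly (a) implies (b). Assume (b).

Let $\Gamma$ be the set of pairs $(w,\alpha)$ with $U(w)>-\infty$ and $\alpha\ge0$ for which some $p>0$ satisfies

$$U(w+t)\le U(w)+p\bigl(t-\tfrac12\alpha t^2\bigr)+o(t^2),\qquad t\to0. \tag{A1}$$

By concavity, such a $p$ is a supergradient of $U$ at $w$. Also, $(w,0)\in\Gamma$ for every $w\in D$.

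Let $G\subset D$ be the set of points at which the right derivative $U'_+$ is differentiable. It has full measure. At $s\in G$, $U$ has a second order expansion, $A(s)$ is defined, and $(s,\alpha)\in\Gamma$ if and only if $0\le\alpha\le A(s)$. The function $A$ is locally integrable on $D$, being the a.e. derivative of the monotone function $-\log U'_+$.

*Step 1: if $\alpha\le C_0$ for all $(w,\alpha)\in\Gamma$ with $w$ in an open interval $J\subset D$, then $U'$ exists and is locally Lipschitz on $J$.*

Shrinking $J$, assume the supergradients on $J$ are at most $b$, and take $C>bC_0$. Suppose $U(w)+Cw^2/2$ is not convex on $J$. After subtraction of a chord it then has an interior local maximum $w$. So $U(w+t)\le U(w)+pt-Ct^2/2$ for small $|t|$, with $p$ a supergradient. This gives $(w,C/p)\in\Gamma$ and $C/p>C_0$, a contradiction. Hence $U(w)+Cw^2/2$ is convex. As $U$ is concave, the claim follows.

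*Step 2: a three-point inequality.* Fix $s\in G$. A *test* is a probability vector $q$ on finitely many pairs $(w_j,\alpha_j)\in\Gamma$ such that $z_j:=w_j-s\ne0$ and $\sum q_jz_j=0$. Put

$$F_q(y)=\sum_jq_j\alpha_j(1+yz_j)^2,\qquad \mu=\min_yF_q(y).$$

We claim that $\mu\le A(s)$ for every test with at most three positive weights. Assume $\mu>0$, and discard the zero weights.

Let $p_j$ be the slopes in (A1). Let $R$ equal $z_j$ in a state of probability $pq_j/p_j$, where $p$ is the normalizing constant. This return takes both signs, so it is arbitrage-free. The function

$$\Phi(t,\xi)=\mathbb E\,U\bigl(s+t+(1+\xi)R\bigr)-\mathbb E\,U(s+R)-pt$$

is concave and vanishes at the origin. It is nonpositive, because the $p_j$ are supergradients and $\sum q_jz_j=0$. Hence $V=M_RU$ is finite and $V(s)=\mathbb E\,U(s+R)$.

The quadratic form $B(t,\xi)=\sum q_j\alpha_j(t+\xi z_j)^2$ satisfies $B\ge\mu t^2$ and $B(0,1)>0$, so it is positive definite. Fix $0<\theta<1$. By (A1), $\Phi\le-\theta pB/2$ on a small closed disc around the origin. Outside the disc, concavity bounds $\Phi$ above by a negative constant. For small $|t|$ it follows that

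$$V(s+t)\le V(s)+p\bigl(t-\tfrac12\theta\mu t^2\bigr).$$

By (b), $V=g\circ U$ with $g$ convex. If $k$ is a subgradient of $g$ at $U(s)$, then

$$V(s+t)\ge V(s)+kU'(s)\bigl(t-\tfrac12A(s)t^2\bigr)+o(t^2).$$

Comparing the two bounds gives $kU'(s)=p$ and $\theta\mu\le A(s)$. Letting $\theta\uparrow1$ proves the claim.

*Step 3: one $y$ serves all two-point tests.* For a two-point test $q$, Step 2 shows that $I_q=\{y:F_q(y)\le A(s)\}$ is a nonempty closed interval.

Suppose two such intervals are disjoint, and take $y^*$ strictly between them. At $y^*$ both quadratics exceed $A(s)$, and their derivatives have opposite signs. Some mixture $q$ of the two tests therefore has $F_q'(y^*)=0$ and $F_q(y^*)>A(s)$. Maximize the linear function $q\mapsto F_q(y^*)$ over nonnegative weights on the four pairs, subject to

$$\sum q_j=1,\qquad\sum q_jz_j=0,\qquad F_q'(y^*)=0.$$

An optimal vertex has at most three positive weights, and it satisfies $\min F_q=F_q(y^*)>A(s)$. This contradicts Step 2.

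So the intervals intersect pairwise. Each is either compact or all of $\mathbb R$, so they have a common point $y_s$. Put $\ell_s(w)=1+y_s(w-s)$. For any pairs $(w_\pm,\alpha_\pm)\in\Gamma$ with $w_-<s<w_+$, the corresponding two-point test gives

$$\frac{\alpha_+\ell_s(w_+)^2-A(s)}{w_+-s}\le\frac{\alpha_-\ell_s(w_-)^2-A(s)}{w_--s}.$$

Choose $m_s$ between the supremum of the left-hand side and the infimum of the right-hand side. Then

$$\alpha\,\ell_s(w)^2\le A(s)+m_s(w-s)\qquad\text{for all }(w,\alpha)\in\Gamma. \tag{A2}$$

*Step 4: the case $D=\mathbb R$.* Taking $\alpha=0$ in (A2) shows that $m_s=0$.

Suppose $A(s)=0$ for some $s\in G$. Then $\alpha=0$ for every pair in $\Gamma$ with $\ell_s(w)\neq0$, and $\ell_s$ has at most one zero. By Step 1, $U'$ is constant on each interval that avoids this zero. Thus $U$ is of type I.

Otherwise define

$$N(t_1,t_2)=\sup_{s\in G}\frac{|(1-y_ss)t_1+y_st_2|}{\sqrt{A(s)}}.$$

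By (A2) and $\ell_w(w)=1$, we have $N(1,w)=A(w)^{-1/2}$ for $w\in G$. So $N$ is finite at two linearly independent vectors and is a seminorm. Moreover, $\alpha N(1,w)^2\le1$ on $\Gamma$.

If $N(1,z)=0$ for some $z$, then $N(1,w)=|w-z|N(0,1)$, and $A$ is not locally integrable. Hence $N(1,\cdot)$ is positive and continuous, and Step 1 applies on every bounded interval. It follows that $-\log U'$ is locally absolutely continuous, with a.e. derivative equal to the continuous function $N(1,w)^{-2}$. So $U$ is twice continuously differentiable. If $N(0,1)=0$, it is of type II. Otherwise $N$ is a norm and $U$ is of type III.

*Step 5: the case $D=(0,\infty)$.* Suppose $\ell_s(0)\ne0$ for some $s\in G$. Then (A2) bounds $\alpha$ for $w$ in some interval $[0,\varepsilon)$. By Step 1, $\log U'$ is Lipschitz on $(0,\varepsilon)$. Hence $U'(0+)$ and $U(0)$ are finite. But then (A1) holds at $w=0$ for every $\alpha$, with any $p>U'(0+)$. This contradicts the bound.

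Thus $\ell_s(w)=w/s$ for all $s\in G$. The function

$$h(w)=\inf_{s\in G}s^2\bigl(A(s)+m_s(w-s)\bigr)$$

is concave and nonnegative on $D$. By (A2), $\alpha w^2\le h(w)$ on $\Gamma$, and $h(w)=w^2A(w)$ on $G$. As before, Step 1 shows that $U$ is twice continuously differentiable, with $w^2A(w)=h(w)$ throughout $D$. So $U$ is of type IV. ∎

**Proof of Theorem 3.1:**

We have $U_K\circ U^{-1}=\sup_{Y\in K}v_Y\circ U^{-1}$, which is convex for types I–IV by Lemma 2.1. For the converse, take $K=\{xR:x\in\mathbb R\}$ and apply Theorem 2.1. ∎

**Proof of Corollary 3.1:**

(i) Assume $x'<x$. Write $U_K=g\circ U$, and let $k\ge0$ be a subgradient of $g$ at $U(s)$. The number $U(s+x'R)$ lies between $U(s)$ and $U(s+xR)$. For either sign of $R$, convexity of $g$ gives

$$U_K(s+xR)-U_K(s+x'R)\ge k\bigl[U(s+xR)-U(s+x'R)\bigr].$$

The right-hand side has nonnegative expectation, so $x$ is a long-horizon optimum.

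(ii) By Theorem 2.1 there is a return $R_2$ with at most three values for which $V=M_{R_2}U$ is finite and $V\circ U^{-1}$ is not convex. Hence there are points $w_-<w_+$ in $D$, at which $U$ and $V$ are differentiable, with

$$V'(w_+)/U'(w_+)<V'(w_-)/U'(w_-).$$

Let $R_1=1$ with probability $\rho$ and $R_1=-1$ otherwise, where $\rho U'(w_+)=(1-\rho)U'(w_-)$. At $s=(w_++w_-)/2$, the decision $x_0=(w_+-w_-)/2$ is a myopic optimum. The concave function $x\mapsto\mathbb E\,V(s+xR_1)$ has a negative derivative at $x_0$. Since $\rho\ge1/2$, Jensen's inequality shows that no negative $x$ improves on $x=0$. So maximizers exist, and all are smaller than $x_0$. ∎

**Proof of Theorem 3.2:**

*(c) implies (a).* Suppose $V_{i+1}(s)=as^+-bs^-$ with $0<a\le b$. Then $V_i$ is finite, concave, positively homogeneous and at least $V_{i+1}$. Therefore

$$V_i(s)=a's^+-b's^-,\qquad a\le a'\le b'\le b, \tag{A3}$$

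and $V_i\preceq V_{i+1}$.

Now normalize an exponential or power objective to $-e^{-As}$, $s^{1-\gamma}/(1-\gamma)$ or $\log s$. Factorization or scaling shows that on $D$ the function $M_RU$ equals $\kappa U$, or $U+\kappa$ for the logarithm, with $\kappa$ a constant. For power objectives, absence of arbitrage gives $M_RU=U$ on $(-\infty,0]$.

The multiplier is positive. If $U>0$ on $D$, then $\kappa\ge1$. If $U<0$ on $D$, then $\kappa\ge\inf_x\Pr(x\cdot R\le0)$. This infimum is positive, because $\Pr(x\cdot R<0)$ is positive and lower semicontinuous on the unit sphere of the linear span of the support of $R$. Backward induction gives (a).

Clearly (a) implies (b). Assume (b). The case $n=1$ and Theorem 2.1 show that $U$ is of one of the types I–IV. It remains to exclude type III, for which we use identically distributed returns, and the objectives of type IV that are not power objectives.

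*Step 1: tails of a value function.* Let $V$ be twice continuously differentiable on $\mathbb R$ with $V''<0$. Assume

$$V'(\infty)=a>0,\qquad V'(-\infty)=b=(1+\lambda)a<\infty,\qquad \lim_{s\to\pm\infty}s^2A_V(s)=c_\pm\in(0,\infty).$$

Let $R$ take finitely many distinct nonzero values $r_j$ with probabilities $P_j$. Let its mean $m$ satisfy $0<m/\lambda<\mathbb ER^-$.

The function $x\mapsto\mathbb E[RV'(s+xR)]$ is strictly decreasing and positive at zero. As $x\to\infty$ it tends to $a(m-\lambda\mathbb ER^-)<0$. So there is a unique optimum $x(s)>0$, and it is continuously differentiable by the implicit function theorem. Put $\hat V=M_RV$ and $S=s+x(s)R$. Differentiating the first order condition gives

$$\hat V'(s)=\mathbb E\,V'(S),\qquad-\hat V''(s)=\min_y\mathbb E\bigl[V'(S)A_V(S)(1+yR)^2\bigr]>0. \tag{A4}$$

The step function $L(r)=-\mathbb E[R\,1_{\{R\le r\}}]$ rises from $0$ to $\mathbb ER^-$ on the negative half-line. It then falls to $-m$ on the positive half-line. Call an atom $r$ *pivotal* if $m/\lambda$ lies strictly between $L(r-)$ and $L(r)$.

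For a pivotal $r$, set $\zeta_j=b$ if $r_j<r$ and $\zeta_j=a$ if $r_j>r$. At $r$ itself choose the weight $\zeta$ so that $\sum P_j\zeta_jr_j=0$. This sum equals $a(m-\lambda L(r-))$ for $\zeta=a$ and $a(m-\lambda L(r))$ for $\zeta=b$. Hence $a<\zeta<b$. Let $Q$ be the probability with weights proportional to $P_j\zeta_j$.

Let $s\to+\infty$ if $r<0$, and $s\to-\infty$ if $r>0$. We claim that

$$\hat V'(s)\to\sum_jP_j\zeta_j,\qquad s^2A_{\hat V}(s)\to c_+Q(R>r)+c_-Q(R<r). \tag{A5}$$

To see this, fix $w$ and take $x=(w-s)/r$, which tends to $+\infty$. The outcomes are $w+x(r_j-r)$, so

$$\mathbb E[RV'(s+xR)]\to\Pr(R=r)\,r\,(V'(w)-\zeta).$$

This limit changes sign at $w^*=(V')^{-1}(\zeta)$. By monotonicity in $x$, the optimal outcome at the atom $r$ converges to $w^*$. At every other atom, $S/s\to1-r_j/r$, and $S$ diverges with the sign of $r_j-r$. This proves the first limit in (A5).

For the second, multiply the minimum in (A4) by $s^2/\hat V'(s)$. The coefficient of $(1+yr)^2$ tends to infinity. The coefficient of each other $(1+yr_j)^2$ tends to $Q(R=r_j)c_\pm/(1-r_j/r)^2$, where $\pm$ is the sign of $r_j-r$. The minimizer therefore tends to $-1/r$, and the minimum tends to the sum of these other terms at $y=-1/r$. This proves (A5).

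*Step 2: excluding type III.* An objective of type III satisfies the assumptions of Step 1, with $c_+=c_-=c:=N(0,1)^{-2}$. Normalize it so that $a=1$ and $b=1+\lambda$. Choose $m>0$ so small that

$$\rho:=\frac m{\lambda-m}\in\Bigl(0,\frac12\Bigr),\qquad\frac{2m(1+m)}\lambda<\frac14 .$$

For a large integer $J$, let $R$ have the following atoms:

- the point $-1$, with probability $\rho$;
- $J$ distinct points in $(-1,-\frac12)$, each with probability $1/(2J)$;
- $J$ distinct positive points, each with probability $(\frac12-\rho)/J$, placed so that $\mathbb ER=m$.

Then $\mathbb ER^->1/4$. Let both periods have this law, so that $V_1=M_RU$ and $V_0=M_RV_1$. Every probability $Q$ below has density between $1/b$ and $b$ with respect to this law.

Apply Step 1 to $U$. The atom $-1$ is pivotal, since $0<m/\lambda<\rho$. A small displacement of the positive points that preserves their sum ensures that a positive atom is pivotal as well. By (A4) and (A5), $V_1$ satisfies the assumptions on $V$ in Step 1, with constants $a_1,b_1,c^1_\pm$ such that

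$$a_1=1+m,\qquad a_1+\frac\lambda2\le b_1\le b,\qquad c^1_+\le c\Bigl(1-\frac\rho b\Bigr),\qquad c^1_-\ge c\Bigl(1-\frac bJ\Bigr).$$

Here $a_1=1+m$ because $\rho(\zeta-1)=m$ at the pivot $-1$. The lower bound on $b_1$ holds because the weights for the positive pivot dominate those for $-1$, and exceed them by $\lambda$ on $(-1,-\frac12)$.

For $\lambda_1=b_1/a_1-1$ it follows that

$$\rho<\frac{m(1+m)}{\lambda-m}\le\frac m{\lambda_1}\le\frac{2m(1+m)}{\lambda}<\mathbb ER^-.$$

In particular, $V_0$ is finite. Displace the points in $(-1,-\frac12)$ slightly, preserving their sum, so that one of them, say $r$, is pivotal for $V_1$. This leaves $a_1$, $b_1$ and $c^1_\pm$ unchanged. Applying (A5) to $V_1$ gives, for large $J$,

$$\begin{aligned}\lim_{s\to\infty}s^2\bigl(A_{V_0}(s)-A_{V_1}(s)\bigr)&=(c^1_--c^1_+)\,Q(R<r)-c^1_+\,Q(R=r)\\&\ge c\Bigl(\frac\rho b-\frac bJ\Bigr)\frac\rho b-\frac{cb}J>0.\end{aligned}$$

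This contradicts $V_0\preceq V_1$. The theorem is now proved for $D=\mathbb R$, including its last assertion.

*Step 3: type IV.* Suppose $U$ is of type IV and is not a power objective. As in the proof of Lemma 2.1, $A>0$ and $U'(0+)=\infty$. Since $w^2A(w)$ is concave and nonnegative, $wA(w)$ is nonincreasing. Choose $w_-<w_+$ with $w_-A_->w_+A_+$, where $A_\pm=A(w_\pm)$. Put

$$s_0=\frac{w_++w_-}2,\qquad\kappa=\frac{w_+-w_-}{w_++w_-}\in(0,1).$$

Let $R=1$ with probability $\rho$ and $R=-1$ otherwise, where $\rho U'(w_+)=(1-\rho)U'(w_-)$. The unconstrained optimum satisfies $x(s_0)=\kappa s_0$, and implicit differentiation gives

$$x'(s_0)=\frac{A_--A_+}{A_-+A_+}>\kappa .$$

Consider the constrained value function $\tilde V(s)=\max_{x\le\kappa s}\mathbb E\,U(s+xR)$. The constraint is slack just to the left of $s_0$ and binding just to the right. On these two sides, respectively,

$$\tilde V'(s)=\mathbb E\,U'(s+x(s)R),\qquad \tilde V'(s)=\mathbb E\bigl[(1+\kappa R)U'(s(1+\kappa R))\bigr].$$

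By the first order condition, both expressions have the same value $p>0$ at $s_0$. Their derivatives at $s_0$ are $-pf(x'(s_0))$ and $-pf(\kappa)$, where

$$f(y)=\tfrac12A_+(1+y)^2+\tfrac12A_-(1-y)^2 .$$

The unique minimizer of $f$ is $x'(s_0)$. Hence $\tilde V'$ is continuous near $s_0$ but not differentiable at $s_0$.

We now produce the constraint by a rare loss. Let $R^\eta$ equal $-1/\kappa$ with probability $\eta\in(0,1)$ and have the law of $R$ otherwise. Put $V^\eta=M_{R^\eta}U$. The feasible decisions lie in $[-s,\kappa s]$, and the maximum is attained. Also $U(s)\le V^\eta(s)\le U(s+s/\kappa)$ for $s\ge0$, and $V^\eta(s)=-\infty$ for $s<0$. So $V^\eta$ is an objective with $D=(0,\infty)$.

Take $R_2=R^\eta$ in (b) and let $R_1$ vary. Theorem 2.1 then shows that $V^\eta$ is of type IV. Thus $h_\eta(w)=w^2A_{V^\eta}(w)$ is concave and nonnegative.

As $\eta\downarrow0$, $V^\eta\to\tilde V$ pointwise on $D$. The upper bound follows from $V^\eta(s)\le(1-\eta)\tilde V(s)+\eta U(s+s/\kappa)$. The lower bound follows by fixing any $x\in[0,\kappa s)$. By concavity, $(V^\eta)'\to\tilde V'$ near $s_0$. For $s_1<s_2$ near $s_0$, therefore,

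$$\int_{s_1}^{s_2}\frac{h_\eta(w)}{w^2}\,dw\longrightarrow\log\frac{\tilde V'(s_1)}{\tilde V'(s_2)} .$$

Nonnegative concave functions with bounded integrals over an interval are uniformly bounded and uniformly Lipschitz on each compact subinterval of its interior. So a subsequence of the $h_\eta$ converges uniformly near $s_0$ to a continuous function. Then $\log\tilde V'$ is differentiable at $s_0$, a contradiction. ∎

**Proof of Corollary 3.2:**

The exponential and power cases were settled at the start of the preceding proof. For $U_\lambda$, evaluating (A3) at $s=\pm1$ gives (7) and $\lambda_i\le\lambda_{i+1}$. Positive homogeneity gives the decision rule.

Write $R=R_{i+1}$ and $m=\mathbb ER$. If $m=0$, Jensen's inequality gives $V_i=V_{i+1}$. If $m\ne0$, then in the notation of (A3),

$$\mathbb E\,V_{i+1}(1+t\,m\cdot R)=a+at|m|^2-(b-a)\,\mathbb E(1+t\,m\cdot R)^- .$$

The last expectation is $o(t)$ as $t\downarrow0$, because $R$ is integrable. Hence $a'>a$, and so $\lambda_i<\lambda_{i+1}$. ∎
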